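# IDENTIFIABILITY OF RECURRENT NEURAL NETWORKS WITH UNOBSERVED INPUTS

Claude

*Autonomous unpublished manuscript*

We study Elman networks with sigmoid tanh that are driven by unobserved Gaussian white noise with nonsingular covariance at the neurons. For arbitrary weights, and with neurons at any distance from the output, we determine all minimal networks that generate the same output law. They are related by periodic sequences of permutations with sign changes. Under an explicit generic condition one such permutation suffices, and the law of $n+2$ consecutive outputs identifies a network with $n$ neurons, even if the output is scalar.

## 1. INTRODUCTION

Recurrent neural networks are widely used as nonlinear state space models for time series. Their structure theory, however, was developed for observed inputs. Albertini and Sontag (1993), Albertini and Dai Pra (1995), and Al-Falou and Trummer (2003) give conditions on the input matrix and the sigmoid under which the input-output map determines a minimal network up to its evident symmetries. Al-Falou and Trummer name as the goal of this work a theory comparable to linear time series analysis (Hannan and Deistler, 1988). In that theory the driving noise is not observed, and the first question is what the law of the output reveals about the system. For a linear Gaussian system it reveals only the mean and the spectral density, which leaves a continuum of equivalent realizations.

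In this paper we answer this question for Elman networks with sigmoid tanh and Gaussian noise of nonsingular covariance. Theorem 4.4 describes the class of observationally equivalent minimal networks without any restriction on the weights. The class is always finite, but it can contain networks with different connection graphs. Theorem 4.5 gives a generic condition, analogous to admissibility of the input matrix, under which the network is identified up to a permutation with sign changes. Consistent estimation from one trajectory follows on compact sets of such networks. If the connection graph is primitive and the biases are nonzero and distinct in absolute value, even the stationary distribution of a single output identifies the network among those with no more neurons (Corollary 4.6).

For feedforward tanh networks, Sussmann (1992), Fefferman (1994), and Vlačić and Bölcskei (2021) recover the weights from the function computed by the network, which is not available here. Work on latent variable models does start from the law of the observations, but it typically assumes that the map from the state to the observation is invertible (Balsells-Rodas, Xiang, Sumba, and Li, 2026), injective (Tolle et al., 2026), or weakly injective (Kivva, Rajendran, Ravikumar, and Aragam, 2022). In our setting the output may be scalar, the state dimension is unknown, and most neurons may reach the output only through long chains of other neurons.

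The proof removes one layer of the unrolled network at a time. Analytic continuation of the output density gives information on the density of the last layer at the complex poles of tanh. For general Gaussian mixtures this information does not determine the mixing law. We show that it does when the mixing law comes from a preceding layer. The use of the poles goes back to Sussmann and Fefferman, and the recursion over sets of neurons to Albertini and Dai Pra. Lemma 3.3 is modeled on the alien derivations of Écalle (1981), and the cone decompositions on those of Varchenko (1987) and Lawrence (1991). All steps are proved directly.

## 2. NOTATION AND DEFINITIONS

We consider the network

$$x_{t+1}=\sigma(Ax_t+b+Bu_t),\qquad y_t=Cx_t, \tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$, $C\ne0$, and $\sigma=\tanh$ acts componentwise. The inputs $u_t$ are independent standard normal vectors and are not observed. The initial state $x_0$ is a bounded random vector, independent of the inputs. The output law depends on $B$ only through $S=BB'$, and **we assume throughout that $S$ is positive definite**. We call $\Sigma=(A,b,S,C)$ a system.

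Let $\phi_S$ denote the $N(0,S)$ density. Because $\sigma$ is bounded, the densities $\phi_S(z-Ax_t-b)$, $t\ge1$, have a common positive lower bound on the unit ball. Thus Doeblin's condition holds. The state has a unique invariant law, converges to it uniformly in the initial state, and obeys the strong law of large numbers (Meyn and Tweedie, 1993, Chs. 16 and 17). No stability condition on $A$ is needed.

Let $\mathcal G_n$ be the group of permutation matrices with sign changes. Since $\sigma$ is odd, it commutes with every $G\in\mathcal G_n$.

**DEFINITION 2.1.** *Two systems are observationally equivalent if their stationary output processes have the same law. A system is minimal if no observationally equivalent system has fewer neurons. Two systems are isomorphic if, for some $G\in\mathcal G_n$,*

$$\tilde A=GAG',\qquad \tilde b=Gb,\qquad \tilde S=GSG',\qquad \tilde C=CG'. \tag{2}$$

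Let $J_0$ be the set of indices of the nonzero columns of $C$, and put

$$J_{r+1}=J_0\cup\{j: A_{ij}\neq0\text{ for some }i\in J_r\}.$$

These sets increase, and they remain constant as soon as two consecutive ones agree. The neurons in their union form a subsystem with the same output.

**DEFINITION 2.2.** *A system is reduced if $J_r=\{1,\dots,n\}$ for some $r$. The least such $r$ is its depth, which is at most $n-1$.*

This is the condition $O_C(A,C)=0$ in Al-Falou and Trummer (2003).

**DEFINITION 2.3.** *A reduced system is output admissible if its nonzero columns of $C$ are pairwise distinct up to sign and, for each $r\ge1$, so are the vectors $(A_{ij})_{i\in J_{r-1}}$ with $j\in J_r\setminus J_{r-1}$.*

For any fixed zero pattern of $(A,C)$ that gives a reduced system, this condition fails only on a finite union of proper linear subspaces.

It is convenient to let the parameters vary with time.

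**DEFINITION 2.4.** *A layered network of length $N$ is a model*

$$x_t=\sigma(A_tx_{t-1}+b_t+\varepsilon_t)\in\mathbb R^{n_t},\qquad y_t=C_tx_t,\qquad t=1,\dots,N,$$

*where $x_0$ is bounded, $\varepsilon_t\sim N(0,S_t)$ with $S_t$ positive definite, and $x_0,\varepsilon_1,\dots,\varepsilon_N$ are independent. It is pruned if, for $1\le t\le N$, the stacked matrix $\binom{A_{t+1}}{C_t}$ has no zero column. Here $A_{N+1}$ has no rows.*

The outputs $y_1,\dots,y_N$ of (1) are those of a pruned layered network, obtained by keeping the neurons in $J_{N-t}$ at each time $t\ge1$.

## 3. SOME RESULTS ON ANALYTIC CONTINUATION

Let $T_j$ denote the shift $z_j\mapsto z_j+i\pi$, acting on functions, and let $T^k=\prod_jT_j^{k_j}$ for an integer vector $k$. These shifts leave $\sigma$ unchanged. Measures may be complex. We write $[F;C,d]$ for the image of the measure $F(z)\,dz$ under $z\mapsto C\sigma(z)+d$, and $A_j$ for the $j$th column of a matrix $A$ when no time index is involved.

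**DEFINITION 3.1.** *The class $\mathcal F_q$ consists of the finite sums of functions $Q(\sigma(z))f(z)$, where $Q$ is a polynomial and $f$ is entire on $\mathbb C^q$. We require that on each set $\{|\operatorname{Im}z|\le M\}$ we have $f(z)=O(e^{-\epsilon|\operatorname{Re}z|^2})$ for some $\epsilon>0$. We put $\mathcal F_0=\mathbb C$. The class $\mathcal N_n$ consists of the finite sums of measures $[F;A,b]$ on $\mathbb R^n$ with $F\in\mathcal F_q$ and $q\ge0$.*

The classes $\mathcal F_q$ are preserved by the $T_j^{\pm1}$, by $\mathcal G_q$, and by integrating out a variable. They contain $\phi_S*\nu$ for every compactly supported measure $\nu$. The class $\mathcal N_n$ contains the point masses.

In the variable $x=\sigma(z)$, the measure $F(z)\,dz$ has the density $F(\operatorname{artanh}x)/\prod_j(1-x_j^2)$ on $(-1,1)^q$. Let $F^+$ and $F^-$ be the continuations of this density to the products of the closed upper and lower half-planes, respectively. On these sets $|\operatorname{Im}\operatorname{artanh}x_j|\le\pi/2$, and $|1-x_j^2|^{-1}\le e^{2|\operatorname{Re}z_j|}$. Hence $F^\pm$ is smooth up to the boundary, is holomorphic inside, grows at most polynomially, and vanishes to infinite order where some $x_j=\pm1$. On both real rays $|x_j|>1$, the branch of artanh in $F^-$ equals the branch in $F^+$ minus $i\pi$.

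Let $q\ge1$, $v\in\{\pm1\}^q$, $c\in(0,\infty)^q$, and let $\psi$ be entire. Put $\varrho(s)=\psi(s)F^+(v+s)$ and

$$\Gamma(\tau)=\frac{\tau^{q-1}}{c_1\cdots c_q}\int\varrho\Big(\frac{\tau\vartheta_1}{c_1},\dots,\frac{\tau\vartheta_q}{c_q}\Big)\,d\vartheta_1\cdots d\vartheta_{q-1}, \tag{3}$$

where $\vartheta$ ranges over the simplex $\vartheta_j\ge0$, $\sum\vartheta_j=1$. This function is smooth on the closed upper half-plane, is holomorphic inside, and vanishes to infinite order at $0$. A change of variables shows that, under the map $s\mapsto c's$,

$$\begin{aligned}\varrho(s)\,ds\ \text{ on }[0,\infty)^q&\quad\text{has image density}\quad 1_{\tau>0}\,\Gamma(\tau),\\ (-1)^q\varrho(s)\,ds\ \text{ on }(-\infty,0]^q&\quad\text{has image density}\quad -1_{\tau<0}\,\Gamma(\tau).\end{aligned} \tag{4}$$

The same holds for $F^-$ and the lower half-plane.

**LEMMA 3.2.** *Let $\Gamma_\omega$, for finitely many real $\omega$, be continuous on the closed upper half-plane and holomorphic inside. If $\sum_\omega1_{\tau>\omega}\Gamma_\omega(\tau-\omega)$ agrees almost everywhere near $\omega_0$ with a real analytic function, then $\Gamma_{\omega_0}\equiv0$. The same is true with $1_{\tau<\omega}$, and for the lower half-plane.*

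**Proof.** Near $\omega_0$, the analytic function and all terms with $\omega\ne\omega_0$ are continuous boundary values of functions holomorphic in an upper half-disk. Hence so is the term with $\omega=\omega_0$. This term vanishes on an interval, so by Schwarz reflection it vanishes near $\omega_0$. Then $\Gamma_{\omega_0}$ vanishes on an interval, and reflection gives $\Gamma_{\omega_0}\equiv0$. The other cases are symmetric. ■

The next lemma shows that a scalar relation survives separate complex shifts of the neurons.

**LEMMA 3.3.** *Let $a$ range over a nonempty finite set, and let $n_a\ge1$, $c_a\in(0,\infty)^{n_a}$, $d_a\in\mathbb R$, and $F_a\in\mathcal F_{n_a}$. Assume that $\sum_a[F_a;c_a',d_a]=0$. Then one of the triples $(n_a,c_a,d_a)$, say $(n,c,d)$, has the following property. If*

$$F(z)=\sum_{a:\,d_a=d}\ \ \sum_{G:\,Gc_a=c}F_a(G'z),$$

*where $G$ ranges over the $n\times n$ permutation matrices, then*

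$$\Big[T^k\prod_{j=1}^n(T_j-1)^3F;\ c',d\Big]=0\qquad\text{for all }k\in\mathbb Z^n. \tag{5}$$

**Proof.** Let $\mathcal R=\mathbb C[T,T^{-1}]$, and let $\mathcal M$ be the free $\mathcal R$-module with basis $\mathsf I,\mathsf R$. These symbols stand for the intervals $(-1,1)$ and $(1,\infty)$. Put $V=\bigoplus_a\mathcal M^{\otimes n_a}$, with tensor products over $\mathbb C$.

To an element $T^{k_1}\mathsf X_1\otimes T^{k_2}\mathsf X_2\otimes\cdots$ of the $a$th summand, with $\mathsf X_j\in\{\mathsf I,\mathsf R\}$, we assign a locally finite measure on $\mathbb R$. It is the image under $c_a'x+d_a$ of $(T^kF_a)^+(x)\,dx$, restricted to the product of the intervals $\mathsf X_j$. Let $V_0$ be the kernel of the resulting linear map. By assumption, $\sum_a\mathsf I^{\otimes n_a}\in V_0$.

For an $\mathcal R$-linear operator $X$ on $\mathcal M$, let $D(X)$ act on $V$ as the sum of the actions of $X$ on the individual factors. Let $D_\gamma(X)$ be the corresponding sum over the factors with $c_{a,j}=\gamma$. We use three operators:

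$$E\mathsf I=\mathsf R,\quad E\mathsf R=0;\qquad Z\mathsf I=\mathsf I,\quad Z\mathsf R=-\mathsf R;\qquad K\mathsf I=0,\quad K\mathsf R=(T-1)\mathsf I.$$

(i) The basis $\mathsf I+\mathsf R,\ \mathsf R$ represents the rays starting at $-1$ and $+1$, with the continuation through the upper half-plane. A product of these elements and of powers of $T$ represents an orthant with a vertex $v$. We call $\omega=c_a'v+d_a$ its level. By (4) and Lemma 3.2, an element of $V$ lies in $V_0$ if and only if the function $\Gamma_\omega$ of each of its level components vanishes. Hence $V_0$ is preserved by the projections on the levels, and by multiplication by the level.

The same applies to the basis $\mathsf I+T^{-1}\mathsf R,\ T^{-1}\mathsf R$, which represents the continuation through the lower half-plane. The two multiplications by the level are

$$\mathcal H_\pm=d_a+\sum_\gamma\gamma D_\gamma(H_\pm),\qquad H_+=-Z-2E,\qquad H_-=-Z-2T^{-1}E.$$

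(ii) Define $\bar V$ and $\bar V_0$ in the same way from $\mathsf I$ and $\mathsf L=(-\infty,-1)$. Consider the $\mathcal R$-linear maps $\Phi_\pm$ with $\Phi_\pm\mathsf I=\mathsf I$ and

$$\Phi_+\mathsf R=-\mathsf I-\mathsf L,\qquad \Phi_-\mathsf R=-T\mathsf I-\mathsf L.$$

The map $\Phi_+$ sends each ray of the first basis in (i) to minus the opposite ray with the same endpoint and continuation. The map $\Phi_-$ does the same for the second basis. By (4) and Lemma 3.2, each of them, applied to all factors, maps $V_0$ onto $\bar V_0$.

Now $\Phi_-^{-1}\Phi_+=1+K$ and $K^2=0$. Thus $\exp D(K)$ preserves $V_0$. Since $D(K)$ is nilpotent, it is a polynomial in $\exp D(K)$ and also preserves $V_0$.

(iii) The operators that preserve $V_0$ are closed under commutators. We have

$$[H_\pm,E]=2E,\qquad[K,E]=(T-1)Z,\qquad[H_+,Z]=-4E,\qquad[H_-,Z]=-4T^{-1}E.$$

The difference $\mathcal H_--\mathcal H_+$ equals $2\sum_\gamma\gamma D_\gamma((1-T^{-1})E)$. Commutation with $\mathcal H_+$ multiplies its terms by the distinct numbers $2\gamma$. Therefore each $D_\gamma((1-T^{-1})E)$ preserves $V_0$.

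Suppose that $D_\gamma(\beta E)$ preserves $V_0$ for some $\beta\in\mathcal R$. Commutation with $D(K)$ shows that $D_\gamma((T-1)\beta Z)$ does too. Further commutation with $\mathcal H_\pm$ gives $D_\gamma((T-1)\beta E)$ and $D_\gamma((1-T^{-1})\beta E)$. The set of such $\beta$ is therefore an ideal containing $T-1$. Consequently $D_\gamma(\beta Z)$ preserves $V_0$ for all $\beta\in(T-1)^2\mathcal R$. On $(\mathcal R\mathsf I)^{\otimes n_a}$ this operator is multiplication by

$$\sum_{j:\,c_{a,j}=\gamma}\beta(T_j). \tag{6}$$

(iv) Let $\mathcal A$ be the set of indices that minimize $d_a-\sum_jc_{a,j}$. Projecting $\sum_a\mathsf I^{\otimes n_a}$ on its lowest level gives $\sum_{a\in\mathcal A}(\mathsf I+\mathsf R)^{\otimes n_a}\in V_0$. Choose $(n,c,d)$ from $\mathcal A$ with $n$ maximal. Applying $D(K)^n/n!$ gives

$$\sum_{a\in\mathcal A,\ n_a=n}((T-1)\mathsf I)^{\otimes n}\in V_0. \tag{7}$$

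Put $\beta_l=(T-1)^2T^{k_l}$. Consider $\sum_\iota\prod_{l=1}^n\beta_l(T_{\iota(l)})$, where $\iota$ ranges over the injective maps with $c_{a,\iota(l)}=c_l$. By inclusion-exclusion over coincidences of indices, this sum is a polynomial in multipliers of the form (6), and the polynomial does not depend on $a$. We may therefore multiply (7) by it. The surviving terms are those for which $c_a$ is a rearrangement of $c$ and $d_a=d$. Renumbering their variables gives (5). ■

Fix $g\in\mathbb R^n$. A *cone measure* is the image of $F^+(v+s)\,ds$ on $[0,\infty)^q$ under $s\mapsto As\in\mathbb R^n$, where $F\in\mathcal F_q$, $v\in\{\pm1\}^q$, and $g'A_j>0$ for all $j$. For $q=0$ it is a point mass at the origin. We denote the variable in $\mathbb R^n$ by $\eta$.

**LEMMA 3.4.** *Let $\rho_a$ be finitely many cone measures for the same $g$, with matrices $A_a$ of range $U_a$. Let $P_a$ be polynomials and $\alpha_a\in\mathbb R^n$. If*

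$$\sum_ae^{-\alpha_a'\eta}P_a(\partial)\rho_a=0 \tag{8}$$

*as a distribution, then (8) remains true when the sum is restricted to the indices with a given affine subspace $\alpha_a+U_a^\perp$.*

**Proof.** (i) Call $\xi\in\mathbb R^n$ regular if it lies on none of the hyperplanes $(\xi-\alpha_a)'A_{a,j}=0$. For regular $\xi$, define $\rho_a^\xi$ like $\rho_a$, but replace $\int_0^\infty ds_j$ by $\int_0^{-\infty}ds_j$ whenever $(\xi-\alpha_a)'A_{a,j}>0$. The map $s\mapsto A_as$ is proper on the resulting orthant. Put

$$\Psi_a(\xi)=e^{-\alpha_a'\eta}P_a(\partial)\rho_a^\xi.$$

The Laplace transform $\langle\Psi_a(\xi),e^{\theta'\eta}\rangle$ is holomorphic on the tube where $\operatorname{Re}\theta$ lies in the same chamber of the hyperplane arrangement as $\xi$.

Let $O$ be the convex open set where $\operatorname{Im}\theta'A_{a,j}>0$ for all $a,j$. It meets every such tube. On the intersection, Cauchy's theorem turns all half-lines of integration into $i[0,\infty)$. The resulting function is holomorphic on all of $O$ and does not depend on $\xi$. If $\xi$ is a large negative multiple of $g$, no half-line is reversed. Hence (8) shows that these functions add up to zero on $O$. By uniqueness of Laplace transforms,

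$$\sum_a\Psi_a(\xi)=0\qquad\text{for all regular }\xi. \tag{9}$$

(ii) Choose one of the affine subspaces $\Lambda$ for which $U=U_a$ has maximal dimension, and let $\Psi$ be the sum of the corresponding $\Psi_a$. It suffices to prove the claim for $\Lambda$, since we can then remove these terms and repeat. If there are no other terms, there is nothing to prove. Otherwise $U\neq0$.

Choose a point of $\Lambda$ such that every hyperplane of the arrangement through it contains $\Lambda$. After multiplying (8) by an exponential, we may assume that this point is $0$. Then $\Psi(\xi)$ depends only on the signs of the numbers $\xi'A_{a,j}$.

Let $b$ be an index that does not belong to $\Lambda$. The normals of its hyperplanes through $0$ lie in $U$. They do not span $U$, because maximality would then give $\alpha_b+U_b^\perp=\Lambda$. Choose $e_b\in U\setminus\{0\}$ orthogonal to them. Near $0$, the function $\Psi_b$ is invariant under translation along $e_b$. Writing $\Delta_e\Psi(\xi)=\Psi(\xi+e)-\Psi(\xi)$, we obtain from (9)

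$$\Big(\prod_b\Delta_{\lambda_be_b}\Big)\Psi(\xi)=0 \tag{10}$$

for almost all small $(\xi,(\lambda_b))$. By homogeneity, the restriction to small values can be dropped.

(iii) We remove the factors in (10) one at a time. Let $\Theta$ be the expression (10) without the factor for $e=e_b$. For almost all choices of the remaining variables, $\Theta(\xi)=\Theta(\xi+\lambda e)$ for almost all $\lambda$. For large positive $\lambda$, every orthant occurring in $\Theta(\xi+\lambda e)$ is mapped into $\{e'\eta\le0\}$. For large negative $\lambda$, it is mapped into $\{e'\eta\ge0\}$. Thus $\Theta(\xi)$ is supported in $\{e'\eta=0\}$.

Let $\varphi$ be a test function. The image of $\varphi\Theta(\xi)$ under $\eta\mapsto e'\eta$ is a smooth function. Indeed, the densities on the orthants extend smoothly by zero, and $e'A_a\ne0$ because $e\in U$. This smooth function is supported at a point, so it vanishes. Hence $\Theta(\xi)=0$.

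It follows that $\Psi=0$ almost everywhere. Near $\xi=-g$, the value of $\Psi$ is the restricted sum in the statement. ■

For $c\in(0,\infty)^n$ and $s\in\mathbb C^n$ define

$$\mathcal B(\lambda,s)=\prod_{j=1}^n\frac1{2\pi i}\oint e^{\lambda c_j\coth w+s_jw}\,dw=\sum_{r\ge0}\lambda^rP_r(s), \tag{11}$$

where the integrals are over a small circle around $0$. Each $P_r$ is a polynomial.

**LEMMA 3.5.** *Let $Y\subset\mathbb R^n$ be a subspace and $L\subset Y\cap\mathbb Z^n$ a finite set. For $\theta$ in a dense subset of $\mathbb C^n$, the functions $(\lambda,\kappa)\mapsto\mathcal B(\lambda,2l+\kappa-\theta)$, $l\in L$, are linearly independent on $\mathbb C\times Y$.*

**Proof.** Independence means that some determinant of values is nonzero, and each such determinant is entire in $\theta$. It therefore suffices to treat $\theta=0$.

For $k\in\mathbb Z^n$, substitute $x=\coth w$. The $j$th factor of $\mathcal B(\lambda,2k)$ becomes the sum of the residues of

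$$e^{\lambda c_jx}(x+1)^{k_j-1}(x-1)^{-k_j-1}.$$

Thus $\mathcal B(\lambda,2k)$ is an exponential polynomial in $\lambda$. It contains $e^{\lambda\sum c_j}$ with a nonzero polynomial coefficient exactly when all $k_j\ge0$.

Given a nontrivial linear relation, choose $l^*$ componentwise maximal among the $l$ with nonzero coefficient, and put $\kappa=-2l^*$. Only the term $l^*$ contains $e^{\lambda\sum c_j}$, which is a contradiction. ■

## 4. IDENTIFICATION FROM THE OUTPUT LAW

The main results are Theorems 4.4 and 4.5. They rest on a statement about one layer, Theorem 4.2, for which we need one more lemma.

**LEMMA 4.1.** *Let $F=\sum_S\phi_S*\nu_S$, where $S$ ranges over finitely many positive definite matrices and $\nu_S\in\mathcal N_n$. If (5) holds for some $c\in(0,\infty)^n$ and $d\in\mathbb R$, then every $\nu_S$ is zero.*

**Proof.** Suppose not, and discard the $\nu_S$ that vanish.

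(i) *Passage to the poles.* Let $\zeta_k=i\pi(k+\frac12\mathbf 1)$, so that $\sigma(\zeta_k+w)=\coth w$. Integrate the function $\tau\mapsto e^{\lambda(\tau-d)}$ against (5). In each variable, one factor $T_j-1$ turns the integral over $\mathbb R$ into the integral around the boundary of a strip. This strip contains one pole of $\sigma$. The residue theorem and (11) give

$$\Big(\prod_j(T_j-1)^2P_r(\partial)F\Big)(\zeta_k)=0\qquad\text{for all }r\ge0,\ k\in\mathbb Z^n. \tag{12}$$

For fixed $r$ we have $(P_r(\partial)(\phi_S*\nu_S))(\zeta_k)=\phi_S(\zeta_k)M_S(k)$, where

$$M_S(k)=\big\langle P_r(\partial)\nu_S,\ \exp(\zeta_k'S^{-1}\eta-\tfrac12\eta'S^{-1}\eta)\big\rangle$$

grows at most polynomially in $k$.

Choose $h\in\mathbb Z^n$ outside finitely many proper algebraic sets, as follows. The numbers $h'S^{-1}h$ must be distinct. For each $S$, the vector $S^{-1}h$ must have no zero entry and must be orthogonal to no nonzero column in a fixed representation of $\nu_S$. From now on let $S$ be the matrix with the largest value of $h'S^{-1}h$. Write $\Omega=S^{-1}$, $g=\Omega h$, and $\nu=\nu_S$.

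Evaluate (12) at $k+sh$, $s\in\mathbb Z$. It is a sum over the covariance matrices and over shifts $e\in\{0,1,2\}^n$, with fixed nonzero coefficients. For every covariance matrix, in the notation used for $S$,

$$\log\phi_S(\zeta_{k+e+sh})=\tfrac12\pi^2s^2h'\Omega h+\pi^2s\,h'\Omega(k+e+\tfrac12\mathbf 1)+O(1).$$

As $s\to+\infty$, the factor with our $S$ and with the unique maximizer $e$ of $g'e$ exceeds all the others exponentially. As $s\to-\infty$, the same holds with the minimizer. Since $k$ is arbitrary, we conclude that

$$M_S(k+sh)\ \text{ decays exponentially as }s\to\pm\infty,\text{ for every }k. \tag{13}$$

(ii) *Decomposition into cones.* In the representation of $\nu$, integrate out the variables with zero columns and change signs so that all $g'A_j>0$. The identity $1_{[-1,1)}=1_{[-1,\infty)}-1_{[1,\infty)}$ in each variable then gives

$$\nu=\sum_a\rho_a(\cdot-\mu_a),$$

with cone measures $\rho_a$ and points $\mu_a\in\mathbb R^n$. Put

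$$W(\eta)=\exp(\zeta_0'\Omega\eta-\tfrac12\eta'\Omega\eta),\qquad \chi_a=W(\mu_a+\eta)P_r(\partial)\rho_a.$$

Let $\psi(\eta)=e^{i\pi k'\Omega\eta}$. The image of $\psi WP_r(\partial)\nu$ under $\eta\mapsto g'\eta$ has compact support. Its periodization with period $2$ has, up to normalization, the Fourier coefficients (13), and so is real analytic.

Locally this periodization is a finite sum of translates of the images of the distributions $\psi(\mu_a+\eta)\chi_a$. By (4) and the Leibniz rule, each of these images either has the form $1_{\tau>0}\Gamma(\tau)$ and is smooth, or is supported at $0$. The terms with point support must cancel among themselves. Applying Lemma 3.2 to the others gives, for all $\tau_0\in\mathbb R$ and $\varphi\in C_c^\infty(\mathbb R)$,

$$\sum_{a:\ g'\mu_a\in\tau_0+2\mathbb Z}\big\langle\chi_a,\ \psi(\mu_a+\eta)\,\varphi(g'\eta)\big\rangle=0. \tag{14}$$

By Fourier expansion, (14) extends to every smooth $\psi$ with period lattice $2S\mathbb Z^n$.

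Fix a coset $\omega$ of this lattice, and put $\chi_\omega=\sum_{\mu_a\in\omega}\chi_a$. The numbers $g'\mu_a$ with $\mu_a\in\omega$ agree modulo $2$. On the supports of the $\chi_a$ we have $g'\eta\ge\epsilon|\eta|$ for some $\epsilon>0$. In (14), take $\varphi$ supported near $0$ and equal to $1$ in a smaller neighborhood, and take $\psi$ supported near $\omega$. This shows that $\chi_\omega$ vanishes near the origin.

For every polynomial $Q$, the image of $Q\chi_\omega$ under $g'\eta$ then vanishes near $0$. By Lemma 3.2 it vanishes everywhere. Polynomials approximate test functions with their derivatives on compact sets, so $\chi_\omega=0$. Dividing by $W(\eta)$, we obtain

$$\sum_{\mu_a\in\omega}W(\mu_a)\,e^{-\alpha_a'\eta}P_r(\partial)\rho_a=0,\qquad\alpha_a=\Omega\mu_a. \tag{15}$$

(iii) *Separation of the cones.* By Lemma 3.4, equation (15) splits into groups of terms, and the groups do not depend on $r$. Within a group, all $U_a$ equal one subspace $U$, and $\alpha_a=\alpha+2l_a$ with $l_a\in\mathbb Z^n\cap U^\perp$.

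Let $\hat\rho_a(\theta)=\int e^{\theta'\eta}\rho_a(d\eta)$. This converges for $\theta$ near $-g$ and is invariant under translation by $U^\perp$. Take the Laplace transform of the equation for a group at $\alpha+\theta-\kappa$, where $\kappa\in U^\perp$. Multiplying by $\lambda^r$ and summing over $r$ gives

$$\sum_aW(\mu_a)\,\hat\rho_a(\theta)\,\mathcal B(\lambda,2l_a+\kappa-\theta)=0.$$

By Lemma 3.5, the $\rho_a$ in the group with a given $l_a$, that is, with a given $\mu_a$, add up to zero. Summing over all groups and cosets yields $\nu=0$, a contradiction. ■

**THEOREM 4.2.** *For finitely many indices $a$, let $C_a\in\mathbb R^{p\times n_a}$ have no zero column, let $d_a\in\mathbb R^p$, let $S_a$ be positive definite, and let $\nu_a\in\mathcal N_{n_a}$. If*

$$\sum_a[\phi_{S_a}*\nu_a;\ C_a,d_a]=0,$$

*then for every triple $(C,d,S)$*

$$\sum_{a:\,d_a=d}\ \ \sum_{\substack{G\in\mathcal G_{n_a}\\ C_aG'=C,\ GS_aG'=S}}G_*\nu_a=0, \tag{16}$$

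*where $G_*\nu_a$ is the image of $\nu_a$ under $G$.*

**Proof.** Choose a linear form on $\mathbb R^p$ that is injective on the finite set consisting of $0$, all offsets, and all columns and their negatives. Applying it does not change the sums (16), so we may assume that $p=1$. Terms with $n_a=0$ are atoms and the others are absolutely continuous. The former therefore cancel separately, which is (16) for them.

Replacing $(C_a,S_a,\nu_a)$ by $(C_aG',GS_aG',G_*\nu_a)$ changes neither the hypothesis nor the conclusion. We may thus assume that $C_a=c_a'$ has positive entries.

Lemma 3.3 provides $(n,c,d)$ and a function $F=\sum_S\phi_S*\nu_S$, where $\nu_S$ is the left side of (16) for $(c',d,S)$. By Lemma 4.1, all $\nu_S$ vanish. This proves (16) for $c'$, and hence for all its rearrangements with sign changes. The terms of the hypothesis that enter $F$ add up to a multiple of $[F;c',d]=0$. We remove them and use induction on the number of terms. ■

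**THEOREM 4.3.** *Suppose that two pruned layered networks of length $N$ generate the same law of $(y_1,\dots,y_N)$. Then for $2\le t\le N$ we have $\tilde n_t=n_t$, and there are $G_t\in\mathcal G_{n_t}$ such that*

$$\begin{aligned}&\tilde C_tG_t=C_t,&&\tilde S_t=G_tS_tG_t'&&(2\le t\le N),\\ &\tilde A_tG_{t-1}=G_tA_t,&&\tilde b_t=G_tb_t&&(3\le t\le N).\end{aligned} \tag{17}$$

*If both initial states are nonrandom, all these ranges extend one step further down, and $\tilde A_1\tilde x_0+\tilde b_1=G_1(A_1x_0+b_1)$.*

**Proof.** Put $\mu_t=A_tx_{t-1}+b_t$. Let $\tilde{\mathcal I}_t$ be the set of tuples $(G_t,\dots,G_N)$ that satisfy the first line of (17) at the times $t,\dots,N$ and the second line at the times $t+1,\dots,N$. It is empty if the dimensions do not agree. Define $\mathcal I_t$ in the same way with the first network in both roles. We prove by descending induction that

$$\sum_{\mathcal I_t}\operatorname{law}(G_t'\mu_t,y_1,\dots,y_{t-1})=\sum_{\tilde{\mathcal I}_t}\operatorname{law}(G_t'\tilde\mu_t,\tilde y_1,\dots,\tilde y_{t-1}). \tag{18}$$

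For $t=N+1$, with the empty tuple and the empty vector $\mu_{N+1}$, this is the hypothesis.

Assume (18) at time $t+1$. Multiply it by a monomial $Q$ in $y_1,\dots,y_{t-1}$ and integrate out these variables. Since $\varepsilon_t$ is independent of the past, each term on the left becomes

$$\left[\phi_{S_t}*\nu;\ \binom{G_{t+1}'A_{t+1}}{C_t},\binom{G_{t+1}'b_{t+1}}{0}\right],\qquad \nu(\cdot)=\mathbb E\big(Q\,1_{\mu_t\in\cdot}\big).$$

The terms on the right have the same form. The matrices have no zero column because the networks are pruned.

We check that $\nu\in\mathcal N_{n_t}$. For $t\ge2$, write $Q=Q_1(y_{t-1})Q_2(y_1,\dots,y_{t-2})$. The law of $\mu_{t-1}+\varepsilon_{t-1}$, weighted by $Q$, has the density

$$Q_1(C_{t-1}\sigma(z))\,(\phi_{S_{t-1}}*\nu^\circ)(z),$$

where $\nu^\circ$ is the law of the bounded vector $\mu_{t-1}$ weighted by $Q_2$. This density belongs to $\mathcal F_{n_{t-1}}$, and $\nu$ is its image under $A_t\sigma(z)+b_t$. For $t=1$ and a nonrandom initial state, $\nu$ is a point mass.

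Apply Theorem 4.2 to the difference of the two sides, with the triple

$$\left(\binom{A_{t+1}}{C_t},\binom{b_{t+1}}0,S_t\right),$$

and write the matrix $G$ in (16) as $G_t'$. The conditions in (16) say exactly that $(G_t,\dots,G_N)$ belongs to $\mathcal I_t$ or $\tilde{\mathcal I}_t$, respectively. Thus the two sides of (18) at time $t$ agree after weighting with any monomial $Q$ and integrating out the outputs. All variables are bounded, so (18) follows.

The set $\mathcal I_t$ contains the tuple of identity matrices. Hence the left side of (18) has positive mass, and $\tilde{\mathcal I}_t$ is not empty. Taking $t=2$ gives (17). For nonrandom initial states we take $t=1$ and note that the atom $\mu_1$ must also occur on the right side. ■

Taking $C_t=0$ for $t<N$ gives a statement about feedforward networks with a fixed input and Gaussian noise in each layer. For pruned networks of a given length, the law of one scalar output determines every layer up to permutations with sign changes, except that the first affine map is seen only through its value at the input. We now return to (1).

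**THEOREM 4.4.** *Let $\Sigma$ and $\tilde\Sigma$ be reduced systems with $n$ and $\tilde n$ neurons, sigmoid tanh, and positive definite $S$ and $\tilde S$. The following statements are equivalent.*

*(i) The systems are observationally equivalent.*

*(ii) For some initial states, $(y_t)_{t\ge1}$ and $(\tilde y_t)_{t\ge1}$ have the same law.*

*(iii) We have $\tilde n=n$, and there is a periodic sequence $(G_t)_{t\in\mathbb Z}$ in $\mathcal G_n$ such that, for all $t$,*

$$\tilde A=G_tAG_{t-1}',\qquad\tilde b=G_tb,\qquad\tilde S=G_tSG_t',\qquad\tilde C=CG_t'. \tag{19}$$

*In particular, a system is minimal if and only if it is reduced, and only finitely many minimal systems are observationally equivalent to a given one.*

**Proof.** Clearly (i) implies (ii). Assume (ii), and apply Theorem 4.3 to the first $N$ outputs. If $r$ is the larger of the two depths, the layers with $t\le N-r$ contain all neurons. For large $N$ we obtain $\tilde n=n$ and matrices $G_2,\dots,G_{N-r}$ that satisfy (19) for $3\le t\le N-r$. Since $\mathcal G_n$ is finite, two of these matrices coincide if $N$ is large enough. Periodic repetition of the segment between them gives (iii).

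Assume (iii), and let $(x_t)_{t\in\mathbb Z}$ be the stationary state of $\Sigma$. The process $\tilde x_t=G_tx_t$ satisfies

$$\tilde x_t=\sigma(\tilde A\tilde x_{t-1}+\tilde b+G_tBu_{t-1}),\qquad\tilde C\tilde x_t=Cx_t,$$

and its noise has covariance $\tilde S$. It is therefore a Markov chain with the transition law of $\tilde\Sigma$, indexed by all integers. By uniform convergence to the invariant law, it is stationary. This gives (i).

Every system has a reduced subsystem with the same output, and equivalent reduced systems have the same dimension. Hence minimal and reduced mean the same. Finally, $\tilde\Sigma$ in (19) is determined by $\Sigma$, $G_0$, and $G_1$. ■

The dependence on $t$ in (19) cannot be avoided. Let $n\ge2$, $C=(1,\dots,1)$, $b=0$, and $S=I$, and let $\Pi$ be a cyclic permutation. For $a\ne0$, the matrices $A=aI$ and $\tilde A=a\Pi$ satisfy (19) with $G_t=\Pi^t$. Thus $n$ independent neurons with self-feedback and a ring of $n$ neurons have the same aggregate, although they are not isomorphic. Output admissibility excludes this phenomenon.

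**THEOREM 4.5.** *Let $\Sigma$ be output admissible of depth $r^*$, and let $N=r^*+3$, so that $N\le n+2$. Let $\tilde\Sigma$ be any reduced system, of any dimension. If $(y_1,\dots,y_N)$ and $(\tilde y_1,\dots,\tilde y_N)$ have the same law for some initial states, then the systems are isomorphic. If the initial states are nonrandom and also $y_0=\tilde y_0$, then the matrix $G$ in (2) satisfies*

$$x_0-G'\tilde x_0\in\ker A\cap\ker C.$$

**Proof.** Theorem 4.3 gives bijections with signs $G_t:J_{N-t}\to\tilde J_{N-t}$ for $2\le t\le N$. In particular $|\tilde J_{r^*}|=|\tilde J_{r^*+1}|=n$. The sets $\tilde J_r$ have therefore stabilized, and $\tilde n=n$.

We show by induction on $r\le r^*$ that the maps $G_t$ with $2\le t\le N-r$ agree on $J_r$. For $r=0$, the relation $\tilde C_NG_N=C_N$ shows that the nonzero columns of $\tilde C$ are distinct up to sign. The relation $\tilde C_tG_t=C_t$ then determines $G_t$ on $J_0$.

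Let $r\ge1$, and let $G^\circ:J_{r-1}\to\tilde J_{r-1}$ be the common restriction from the previous step. Let $j\in J_r\setminus J_{r-1}$ and $t\le N-r$. Then $G_t$ sends $j$, with a sign, to an index $l\notin\tilde J_{r-1}$. By (17), the column $l$ of $\tilde A$ on the rows $\tilde J_{r-1}$, multiplied by that sign, equals

$$G^\circ(A_{ij})_{i\in J_{r-1}}\neq0.$$

Hence $l\in\tilde J_r\setminus\tilde J_{r-1}$. The case $t=N-r$, together with output admissibility, shows that the restricted columns of $\tilde A$ with indices in this set are distinct up to sign. Thus $l$ and the sign do not depend on $t$, which completes the induction.

For $r=r^*$ we obtain $G_2=G_3=:G$, and (17) at $t=3$ is (2). For nonrandom initial states the same argument includes $t=1$. The last statement of Theorem 4.3 then gives $AG'\tilde x_0=Ax_0$, and $y_0=\tilde y_0$ gives $CG'\tilde x_0=Cx_0$. ■

In many cases the serial dependence of the output is not needed at all. We call $A$ primitive if some power of the matrix $(|A_{ij}|)$ has only positive entries.

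**COROLLARY 4.6.** *Let $A$ be primitive, and let $|b_1|,\dots,|b_n|$ be nonzero and distinct. If a system $\tilde\Sigma$ with at most $n$ neurons has the same stationary distribution of the single output $y_t$ as $\Sigma$, then the two systems are isomorphic.*

**Proof.** Start both systems in their invariant laws and put $C_t=0$ for $t<N$. At time $t$ keep the neurons from which a directed path of length exactly $N-t$ leads to a neuron with a nonzero output column. This gives pruned layered networks with the same output law.

For large $N$, the layers $3$ and $4$ of $\Sigma$ contain all neurons. By Theorem 4.3 the same holds for $\tilde\Sigma$, with $\tilde n=n$ and $\tilde b=G_3b$. The equations $\tilde b_t=G_tb_t$ and the assumption on $b$ force every $G_t$, $t\ge3$, to be a restriction of $G_3$. Now (17) at $t=4$ and $t=N$ gives (2). ■

**COROLLARY 4.7.** *Let $\Theta$ be a finite union of compact sets of output admissible systems, each of a fixed dimension at most $\bar n$, and let the true system $\Sigma_0$ belong to $\Theta$. Let $\varphi_\Sigma$ be the characteristic function of $\bar n+2$ consecutive stationary outputs. Let $\hat\varphi_M$ be its empirical counterpart, computed from one trajectory of length $M$ with any initial state. Then any minimizer over $\Theta$ of*

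$$\int|\hat\varphi_M(s)-\varphi_\Sigma(s)|^2e^{-|s|^2}\,ds$$

*converges almost surely, as $M\to\infty$, to the finite set of systems isomorphic to $\Sigma_0$. In particular, it eventually has the correct number of neurons.*

**Proof.** By the strong law, Fubini's theorem, and dominated convergence, $\hat\varphi_M\to\varphi_{\Sigma_0}$ almost surely in the weighted $L^2$ norm. By the triangle inequality, $\varphi_\Sigma$ evaluated at the minimizers has the same limit.

The invariant laws are supported in a compact cube. Along a convergent sequence of systems, every weak limit of these laws is invariant for the limiting system. By uniqueness, $\varphi_\Sigma$ is continuous in $\Sigma$. Every limit point of the minimizers therefore has the characteristic function $\varphi_{\Sigma_0}$, and Theorem 4.5 applies. ■

**Remark 4.8.** The conclusions about the network in Theorem 4.5 and Corollary 4.6, and the implication from (ii) to (iii) in Theorem 4.4, remain valid if we observe $Cx_t+v_t$. Here $(v_t)$ may be any centered Gaussian process of unknown covariance, independent of the state. Since $Cx_t$ is bounded, the quadratic growth of the logarithmic moment generating function of the observations determines the covariance of $(v_t)$. Division of characteristic functions then recovers the law of $(Cx_t)$.

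## 5. DISCUSSION

For Elman networks with sigmoid tanh and nonsingular Gaussian noise, the output law determines the minimal network up to the finite ambiguity (19). For output admissible systems, the conclusion is the one that Al-Falou and Trummer (2003, Theorem 4.4) obtain from the full input-output map, with $BB'$ in place of $B$. The continuum of equivalent realizations in the linear Gaussian case has no counterpart here.

The results do not contain those for observed inputs, which allow other sigmoids and fewer inputs than neurons. Our proof uses the periodicity of tanh, the Gaussian form of the noise, and the invertibility of $S$. It does not cover singular $S$ or the Heaviside function. For the latter, positive rescaling of each neuron's argument is an additional symmetry. Finally, analytic continuation gives uniqueness but no modulus of continuity, so rates of convergence for the estimator in Corollary 4.7 remain to be studied.
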